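# Federated Classification using Critical Samples Amplifies Label Noise: Exact Risks and a Communication Lower Bound on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated classifier of Peifer and Ribeiro, each agent fits a sparse kernel model with a hard margin, and a server retrains on the critical samples of those models. We study the exact solutions as the sample size grows, for Gaussian kernels, scalar features, and labels flipped independently with probability $0<\eta<1/2$. For uniform features, the centralized risk tends to $2\eta(1-\eta)$. We compute the limiting federated risk for $K$ identically distributed agents. It increases strictly with $K$ and tends to $1/2$, however small $\eta$ is. With two suitably chosen agents, it can be arbitrarily close to $1-2\eta(1-\eta)$. We then allow $K$ uniformly distributed agents to send any subsets from which retraining recovers their own training labels. For small $\eta$ and a transmitted fraction $q\ge4\eta$, the best possible excess risk of the server is of order $\eta/(q+1/K)$. The results hold for every value of the sparsity parameter.

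## I. Introduction

A federated learner builds one model from data held by several agents, while moving as little of the data as possible. For kernel classifiers, a natural approach is to move only the samples with nonzero dual variables, since these determine the local model. Peifer and Ribeiro [1] develop this approach for the sparse representations of [2] and call such samples *critical*. They state that the federated solution approaches the centralized one as the sample size grows.

The method faces two difficulties when labels are noisy. First, a hard margin forces an agent to fit its mislabeled samples, so these are overrepresented in what it sends. Second, the server fits the transmitted samples together with those of other agents, and it need not interpolate between them as their owner did.

Merging support vectors goes back to incremental training [3] and the cascade SVM [4]. A single merge is known to be inexact on some finite data sets [5], and there are communication lower bounds for adversarially distributed linear programs [6]. These results do not give the risk under a fixed distribution. The retention of noisy samples has been observed empirically for condensed nearest neighbor rules [7]. For centralized learners, Steinwart [8] found the asymptotic fraction of support vectors under a soft margin, and Belkin, Ma and Mandal [9] showed that Gaussian classifiers that fit noise have rapidly growing norms. Mallinar et al. [10] distinguish tempered from catastrophic overfitting, and Gaussian kernel regression is studied from this viewpoint in [10], [11]. We know of no earlier computation of the limiting risk after merging.

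Here we carry out this computation for scalar features. We show that the classifier becomes a *one-sided* nearest neighbor rule, which always looks toward the minimum of a logarithmic potential. This identifies the critical samples and yields exact risks. The risks show that federation can turn tempered overfitting into chance-level prediction, or worse. We also determine, up to constants, how much is recovered by sending more samples. The analysis is guided by two classical ideas: the polynomial behavior of Gaussian interpolants at fine scales [12], and the use of potentials to estimate polynomials [13].

Sections II and III set up the classifier and the federation. Section IV locates the critical samples, Section V computes the risks, and Section VI gives the communication bound. The longer proofs are in the appendices.

## II. Low Complexity RKHS Classifiers

Fix compact intervals $\mathcal S\subset\mathbb R$ and $\mathcal W\subset(0,\infty)$ of positive length, and let $\Theta=\mathcal S\times\mathcal W$. Fix also a sparsity parameter $\gamma\ge0$ and a margin $b>0$, which is $1-\epsilon$ in [1]. A coefficient function $\alpha\in L_2(\Theta)$ defines the entire function
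$$f(x)=\int_\Theta\alpha\,k_x,\qquad k_x(s,w)=\exp\Big(-\frac{(x-s)^2}{2w^2}\Big).$$
A training set $T$ is a nonempty finite set of pairs $(x_n,y_n)\in[0,1]\times\{\pm1\}$ with distinct features. The learner solves
$$\min_\alpha\ \tfrac12\|\alpha\|^2+\gamma\,|\{\alpha\ne0\}|\quad\text{s.t.}\quad y_nf(x_n)\ge b,\quad (x_n,y_n)\in T,\tag{P}$$
where $\|\cdot\|$ is the $L_2$ norm. We write $f_T$ for the resulting function. The next statement is essentially from [1], [2].

**Proposition 1.** *Problem (P) has a unique solution. It has the form*
$$\alpha=u\,\mathbb 1[u^2>2\gamma],\qquad u=\sum_n\lambda_ny_nk_{x_n},$$
*for a unique $\lambda\ge0$, and $y_nf(x_n)=b$ whenever $\lambda_n>0$. Every subset of $T$ that contains all samples with $\lambda_n>0$ has the same solution.*

*Proof.* Minimizing the Lagrangian pointwise gives the dual function $b\sum_n\lambda_n-\int(u^2/2-\gamma)_+$. The $k_{x_n}$ are linearly independent, so this function has a maximizer $\lambda\ge0$, which is nonzero. Then $u$ is analytic and nonconstant, so $\{u^2=2\gamma\}$ is a null set. Hence the displayed $\alpha$ is the only minimizer of the Lagrangian, and the dual has partial derivatives $b-y_nf(x_n)$. Optimality of $\lambda$ gives feasibility and complementary slackness, so $\alpha$ is the unique solution. It determines $\lambda$ by analyticity. The same pair $(\alpha,\lambda)$ certifies optimality for the subsets in the statement. ∎

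The samples with $\lambda_n>0$ are the *critical samples*. Complementary slackness also gives
$$b\sum_n\lambda_n=\int u\alpha=\|\alpha\|^2.\tag{1}$$

## III. Federated Learning with Noisy Labels

There are $K$ agents. The features of agent $i$ form a Poisson process on $[0,1]$ with intensity $N\pi_i$, independently of the other agents. Each $\pi_i$ is piecewise constant, and $\pi=\sum_i\pi_i$ is a probability density. Thus $N$ is the expected total sample size.

The target $h:[0,1]\to\{\pm1\}$ has finitely many jumps. Independently, each sample is *flipped* with probability $\eta\in(0,1/2)$ and labeled $-h(x)$. Otherwise it is *clean* and labeled $h(x)$. We call this status its *mark*. A test point has density $\pi$ and the same label noise, so the risk of a nonzero $f$ is
$$R(f)=\eta+(1-2\eta)\int_{\{hf<0\}}\pi.\tag{2}$$
The Bayes risk is $\eta$. We write $R_0=2\eta(1-\eta)$ for the limiting nearest neighbor risk [14].

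Agent $i$ solves (P) on its data $T_i$ and sends its critical samples $\tilde T_i$. With $\tilde T=\bigcup_i\tilde T_i$, the federated and centralized classifiers are
$$f_F=f_{\tilde T},\qquad f_C=f_{\cup_iT_i}.$$
Limits are taken as $N\to\infty$ with all other parameters fixed. "With high probability" means with probability tending to one.

## IV. Locating the Critical Samples

A *gap* of a training set is an interval between consecutive features. It is *mixed* if its endpoints have different labels. A *run* is a maximal string of consecutive samples with the same label.

### A. The Zeros of the Classifier

Normalize the dual variables and form their Cauchy transform:
$$\omega_n=\frac{\lambda_n}{\sum_j\lambda_j},\qquad H(z)=\sum_n\frac{\omega_n}{x_n-z}.$$
The following lemma shows that $H$ almost vanishes at every zero of a highly oscillating solution.

**Lemma 1.** *One can write $H=E+cf_T$, where $E$ is entire and $c$ is holomorphic away from the features, with the following property. Along any sequence of training sets for which the number of zeros of $f_T$ in $[0,1]$ tends to infinity, $E\to0$ locally uniformly in $\mathbb C$.*

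*Proof.* See Appendix A.

**Proposition 2.** *For every $M\ge1$ there is an $m_0$ such that the following hold whenever $f_T$ has at least $m_0$ zeros in $[0,1]$.*

1. *$f_T$ has one simple zero in each mixed gap and no other zero in the complex disc $|z|\le M$.*
2. *$|H|\le1/4$ at each of these zeros.*
3. *Every run contains a critical sample.*

*Proof.* By Lemma 1, choose $m_0$ so that $|E|$ and $|E'|$ are less than $(M+1)^{-2}$ on the disc. Since $H=E$ at the zeros of $f_T$, this gives part 2.

Let $z,z'$ be zeros in the disc, where $z=z'$ is allowed for a multiple zero. The divided differences of $H$ and $E$ at these points agree, so
$$\Big|\sum_n\frac{\omega_n}{(x_n-z)(x_n-z')}\Big|<(M+1)^{-2}.$$
If $z'=\bar z$, or if $z,z'$ are real with no critical sample between them, each term is at least $\omega_n(M+1)^{-2}$. This is a contradiction. A real zero with all critical samples on one side is also impossible, because it would have $|H|\ge(M+1)^{-1}$.

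The zeros in the disc are therefore real and simple, and they lie between consecutive critical samples, at most one to each pair. Their number thus equals the number of label changes along the critical samples. This is at most the number of mixed gaps of $T$. Since every mixed gap contains a zero, equality holds, which proves parts 1 and 3. ∎

### B. A One-Sided Nearest Neighbor Rule

To locate each zero within its gap, consider a sequence of training sets indexed by $N$.

**Hypothesis 1.** *The features are at least $N^{-3}$ apart. For some constant $B$, every interval of length $r\ge N^{-1/2}$ contains at most $BNr$ features.*

Let $\sigma_N$ put mass $1/N$ at the midpoint of each mixed gap. Call $[c_-,c_+]$ a *core* of the sequence if every weak limit point $\sigma$ of $\sigma_N$ is nonzero and its potential
$$U_\sigma(x)=\int\log|x-z|\,d\sigma(z)$$
has all its minimizers in $[c_-,c_+]$. For example, if $\sigma$ is uniform on $[a,a']$, then $U_\sigma'$ is a positive multiple of $\log(|x-a|/|x-a'|)$. The midpoint of $[a,a']$ is then the only minimizer.

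A gap outside the core has an *inner* endpoint, which is nearer the core, and an *outer* endpoint.

**Theorem 1.** *Suppose that Hypothesis 1 holds and $[c_-,c_+]$ is a core. Let $\beta>0$. For all large $N$, every gap at distance at least $\beta$ from the core has two properties.*

1. *Its outer endpoint is critical if and only if the gap is mixed.*
2. *The sign of $f_T$ on the gap is the label of its inner endpoint, except possibly within $N^{-2}$ of the outer endpoint.*

*Proof.* See Appendix B.

The intuition is that $f_T$ behaves like a polynomial whose oscillations are smallest in the core. The margin is hardest to meet there, so the learner pushes each zero as far from the core as the labels allow.

In the model of Section III, the pooled sample and all its subsets satisfy Hypothesis 1 with high probability, by a union bound and Poisson tail bounds. We say that random training sets have a given core if there are events of probability tending to one such that every sequence of outcomes from these events has that core. The conclusion of Theorem 1 then holds with high probability.

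**Remark 1.** The proofs also apply to features on an axis-parallel segment in $\mathbb R^p$ when $\mathcal S$ is a box. The other coordinates multiply all the $k_x$ by a common positive weight, which cancels in the ratios of Appendix A and changes only constants elsewhere. We do not treat full-dimensional densities for $p\ge2$.

## V. Divergence of the Federated Problem

### A. The Server's Prediction

By the law of large numbers, $\sigma_N$ tends to $R_0\pi_i\,dx$ for agent $i$, and to $R_0\pi\,dx$ for the centralized learner. Outside its core, each of these learners copies the label of an adjacent sample. It therefore disagrees with $h$ on a limiting fraction $\eta$ of that part of its support, and its conditional risk there tends to $R_0$.

Now let $I$ be an open interval on which the $\pi_i$ are constant and not all zero. Consider only the agents present on $I$, and suppose that their cores avoid $I$. Discard small neighborhoods of the endpoints of $I$ and of the jumps of $h$; these hold an arbitrarily small fraction of the samples. On the rest of $I$, Theorem 1 shows that an agent sends a sample exactly when its mark differs from that of the agent's next sample toward its core.

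After stretching the axis by $N$, this is a translation-invariant rule applied to marked Poisson processes. Its output is stationary and ergodic. In particular, the mixed gaps of $\tilde T$ have a constant limiting density on $I$, which is unchanged if all the agents' directions are reversed.

Suppose that the server also has a core avoiding $I$. Call an agent *aligned* if its core lies on the same side of $I$ as the server's, and *opposed* otherwise.

**Lemma 2.** *Let $e_i$ be independent Bernoulli$(\eta)$ variables. Set $r_i=\pi_i(1-\eta)$ if $e_i=1$, and $r_i=\pi_i\eta$ otherwise. The fraction of $I$ on which $hf_F<0$ converges in probability to*
$$\mathbb E\,\frac{\sum_{\rm aligned}r_ie_i+\sum_{\rm opposed}r_i(1-e_i)}{\sum_ir_i}.\tag{3}$$

*Proof.* By Theorem 1 and the ergodic theorem, the limit is the probability that the first transmitted sample met, when moving from a fixed point toward the server's core, is flipped. For agent $i$, let $\zeta_1,\zeta_2,\dots$ be the marks met in this direction. Let $\zeta_0$ be its first mark in the other direction.

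An aligned agent sends its $j$th sample when $\zeta_{j+1}\ne\zeta_j$. Its first transmitted sample therefore has mark $\zeta_1$, and we let $e_i$ indicate that $\zeta_1$ is flipped. An opposed agent sends its $j$th sample when $\zeta_j\ne\zeta_{j-1}$. Its first transmitted sample has the mark opposite to $\zeta_0$, and we let $e_i$ indicate that $\zeta_0$ is flipped.

In both cases, given $e_i$, the index of that sample is geometric with parameter $r_i/\pi_i$. Its distance is thus exponential with rate $r_i$. By independence, agent $i$ supplies the nearest transmitted sample with conditional probability $r_i/\sum_jr_j$. ∎

The variable $e_i$ indicates that agent $i$'s own classifier is wrong at the point. In effect, the server selects one agent, giving wrong agents $(1-\eta)/\eta$ times the weight of correct ones. It copies that agent if it is aligned and contradicts it if it is opposed.

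### B. Agents Sampling the Same Space

**Theorem 2.** *Let $\pi_i=1/K$ on $[0,1]$ for all $i$. Then, in probability, $|\tilde T|/N$, $R(f_C)$ and every $R(f_{T_i})$ tend to $R_0$, while*
$$R(f_F)\to R_K:=\eta+(1-2\eta)\,\mathbb E\,\frac{J(1-\eta)}{J(1-\eta)+(K-J)\eta},\qquad J\sim\mathrm{Bin}(K,\eta).$$
*Moreover, $R_0=R_1<R_2<\cdots$, and $R_K\to1/2$ as $K\to\infty$.*

*Proof.* The agents and the centralized learner have core $\{1/2\}$. This gives their risks and the size of $\tilde T$. The server's mixed gaps have the same positive limiting density on both halves of $[0,1]$, so the server also has core $\{1/2\}$. All agents are aligned, and (2) and (3) give the formula.

The expectation equals $\mathbb E F(J/K)$, where
$$F(t)=\frac{(1-\eta)t}{\eta+(1-2\eta)t}$$
is strictly concave. The mean of $K+1$ Bernoulli variables is the average of their leave-one-out means, so Jensen's inequality gives $R_{K+1}>R_K$. Finally, $J/K\to\eta$ and $F(\eta)=1/2$. ∎

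For fixed $K$ and small $\eta$, we have $R_K=(K+1)\eta+O(\eta^2)$. With nine agents and $5\%$ label noise, the limiting federated risk is about $0.29$. Any one agent working alone attains $0.095$.

### C. Agents Sampling Different Spaces

When the feature distributions differ, two agents already produce a risk that does not vanish with $\eta$.

**Theorem 3.** *Let $K=2$.*

1. *Let the agents have equal expected sample sizes and be uniform on $[0,L]$ and $[1-L,1]$, where $1/2\le L\le2/3$. Then, in probability, $R(f_C)\to R_0$ and*
$$R(f_F)\to\frac{R_0}{2}+\frac{2-3L}{2L}(1-R_0)+\frac{2L-1}{2L}.$$
*This limit is $1/2$ for $L=1/2$ and $1/4+R_0/2$ for $L=2/3$.*
2. *For every $\delta>0$, there are piecewise constant $\pi_1,\pi_2$ such that, with high probability,*
$$R(f_C)\le R_0+\delta,\qquad R(f_F)\ge1-R_0-\delta.$$

*Proof.* See Appendix C.

**Remark 2.** The case $L=2/3$ is an overlapping federation of the kind considered in [1, Theorem 2]. The overlap hypothesis of [1] holds with $\xi=\exp(-1/(18w_{\max}^2))$, which is arbitrarily small for narrow kernels. Its positive definiteness hypothesis holds at each sample size, because the kernels are linearly independent on any set of positive measure. It cannot hold uniformly in $N$ for any data, since the matrix involved has entries of order at most $N^{-2}$.

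Nevertheless, the two accuracies have different limits. The coefficient functions also stay apart. By (7) below, $|f_C|\ge b$ outside a set of vanishing measure, while $f_C$ and $f_F$ differ in sign on a set of measure bounded below. Hence $\|\alpha_F-\alpha_C\|_{L_1}\ge b$ with high probability. These statements concern exact solutions at large $N$. They do not conflict with the experiments in [1], which use moderate samples and finitely many gradient steps.

## VI. Communication Cost

One may hope to repair the method by sending different samples, or more of them. Let agent $i$ choose $\tilde T_i\subseteq T_i$ by any rule that depends on $T_i$ and on randomness independent of the data. The rule may use knowledge of $h$, $\eta$ and $K$. The server still solves (P) on the union.

Call the rule *faithful* if $f_{\tilde T_i}$ classifies all of $T_i$ correctly. By Proposition 1, every rule that includes the critical samples is faithful. The rule has *budget* $q$ if $\mathbb E|\tilde T|\le qN$ for all large $N$.

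**Theorem 4.** *There are absolute constants $c_0,\eta_0>0$ with the following property. Let $K\ge1$, $\pi_i=1/K$ on $[0,1]$, $\eta\le\eta_0$ and $4\eta\le q\le1$. Every faithful rule with budget $q$ satisfies*
$$\liminf_{N\to\infty}\mathbb ER(f_F)-\eta\ \ge\ \frac{c_0\,\eta}{q+1/K}.$$
*Conversely, sending the critical samples and each other sample independently with probability $q/2$ is faithful, has budget $q$, and satisfies*
$$\limsup_{N\to\infty}\mathbb ER(f_F)-\eta\ \le\ \frac{4\eta}{q+1/K}.$$

*Proof.* See Appendix D.

The centralized excess risk is of order $\eta$, so the price of faithful federation is a factor of order $\min\{K,1/q\}$. In a large federation, staying within a constant factor of the centralized excess risk requires a fraction of the data that does not shrink with $\eta$. If $K\ge1/\eta$, sending any fixed multiple of the number of critical samples leaves an excess risk bounded below independently of $\eta$.

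## VII. Conclusion

For Gaussian kernels and noisy scalar data, critical samples determine each local model but can mislead a server that retrains on them. With identically distributed uniform agents, the limiting risk rises to $1/2$ as the federation grows. With two different agents and little noise, it can be close to one. Theorem 4 gives the order of the best repair by faithful selection in the first setting. Doing better requires giving up the local training labels, changing the server's problem, or allowing interaction. Finite-sample rates and full-dimensional feature distributions remain open.

## Appendix A: Proof of Lemma 1

Write $f=f_T$ and $\mu_n=\lambda_ny_n$. Define a function on $\Theta$, entire in $z$, by
$$V_z=\sum_n\mu_n\frac{k_{x_n}/k_z-1}{x_n-z}.$$
Let $\langle V_z\rangle$ be its mean over $\Theta$, and set
$$E(z)=\|\alpha\|^{-2}\int_\Theta\alpha\,k_z\,(V_z-\langle V_z\rangle).$$
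By (1) and $\mu_nf(x_n)=b\lambda_n$,
$$E(z)=H(z)-\frac{f(z)}{\|\alpha\|^2}\Big(\langle V_z\rangle+\sum_n\frac{\mu_n}{x_n-z}\Big).$$
This is the required decomposition. A weakly null sequence converges to zero uniformly against a compact set of test functions. It therefore suffices to prove the next two claims.

*Claim 1: $\alpha/\|\alpha\|\to0$ weakly.* Let $a$ be a weak limit along a subsequence. The functions $f/\|\alpha\|$ are locally bounded, so they converge locally uniformly to $\int ak_z$. Their numbers of zeros in $[0,1]$ tend to infinity, so the limit vanishes identically by Hurwitz's theorem. Thus $a$ is orthogonal to every $k_x$ with $x\in[0,1]$.

Since $|f|\ge b$ at the samples, it also follows that $\|\alpha\|\to\infty$. As $|u-\alpha|\le\sqrt{2\gamma}$, the function $a$ is the weak limit of $u/\|\alpha\|$ too. It therefore lies in the closed span of the $k_x$, and so $a=0$.

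*Claim 2: for each $M$, the functions $k_z(V_z-\langle V_z\rangle)/\|\alpha\|$, over all $T$ and $|z|\le M$, form a precompact subset of $L_2(\Theta)$.* We have
$$\frac{k_x}{k_z}=\exp\Big(-\frac{(x-z)(x+z-2s)}{2w^2}\Big).$$
With $Q=u/k_z$, differentiation gives
$$\partial_sV_z=\frac{Q}{w^2},\qquad\partial_wV_z=\frac{\partial_sQ}{w}+\frac{2(z-s)Q}{w^3}.$$
Feasibility gives $\|\alpha\|\ge b|\Theta|^{-1/2}$, so $\|Q\|\le C\|u\|\le C'\|\alpha\|$. Hence, for $v=V_z/\|\alpha\|$, the derivative $\partial_sv$ is bounded in $L_2(\Theta)$, and $\partial_wv$ is bounded in $L_2(\mathcal W;H^{-1}(\mathcal S))$.

Fix a smooth probability density $\psi$ supported in the interior of $\mathcal S$. The function $w\mapsto\int v\psi\,ds$ has a derivative bounded in $L_2(\mathcal W)$. It is also within bounded $L_2$ distance of $v$, by the Poincaré inequality in $s$. Thus $v$ is within bounded distance of a constant, and $v-\langle v\rangle$ is bounded in $L_2(\mathcal W;H^1(\mathcal S))$.

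The Aubin–Lions lemma [15] states that a family bounded in $L_2(\mathcal W;H^1(\mathcal S))$, with $w$-derivatives bounded in $L_2(\mathcal W;H^{-1}(\mathcal S))$, is precompact in $L_2(\Theta)$. Finally, the multipliers $k_z$ with $|z|\le M$ form a compact subset of $L_\infty(\Theta)$. ∎

## Appendix B: Proof of Theorem 1

It suffices to argue along a subsequence on which $\sigma_N\to\sigma$. Write $f=f_T$ and $U=U_\sigma$. The measure $\sigma$ has density at most $B$, so $U$ is continuous. The number $m$ of mixed gaps is of order $N$, so Proposition 2 applies for each fixed $M$ and all large $N$. Let $z_1,\dots,z_m$ be the zeros in these gaps. Constants $C$ do not depend on $N$.

For fixed $r\in(0,1]$, Hypothesis 1 gives, uniformly in $x$,
$$\sum_{n:\,|x-x_n|\ge N^{-3}/2}\log_+\frac r{|x-x_n|}\le\int_{N^{-3}/2}^r\frac{2BNt+B\sqrt N}{t}\,dt\le2BNr+o(N).\tag{4}$$
An interval containing $j$ zeros contains at least $j-1$ samples. The final bound in (4) therefore also holds for the zeros, and at most two zeros are closer than $N^{-3}/2$ to any point.

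*Step 1: $\|\alpha\|\le N^{m/2}e^{CN}$.* Let $P$ be the polynomial of degree $m$ with leading coefficient $\pm1$ that vanishes at the midpoints of the mixed gaps and satisfies $y_nP(x_n)>0$. The distance from $x_n$ to a midpoint is at least half its distance to the farther endpoint of that gap. These endpoints are distinct, so (4) with $r=1$ gives $y_nP(x_n)\ge e^{-CN}$. The absolute values of the coefficients of $P$ sum to at most $2^m$.

In the coordinates $\theta=(s/w^2,-1/(2w^2))$,
$$k_x=e^{-s^2/2w^2}\,e^{\theta_1x+\theta_2x^2}.$$
The first factor and the Jacobian are bounded above and below, and the image of $\Theta$ contains a rectangle. Take a probability density $\psi=\psi_1(\theta_1)\psi_2(\theta_2)$ supported inside this rectangle. Here $\psi_1$ is fixed and smooth, and $\psi_2$ is a convolution of $m+1$ uniform densities of width proportional to $1/(m+1)$, a standard cutoff [16, §1.3]. Differentiating $j$ distinct factors gives $\|\psi_2^{(j)}\|_\infty\le(Cm)^{j+1}$ for $j\le m$.

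Replace each monomial $x^{2j+e}$ of $P$, where $e\in\{0,1\}$, by $(-\partial_1)^e(-\partial_2)^j\psi$. The resulting function $A$ satisfies $\|A\|_\infty\le N^{m/2}e^{CN}$. Integration by parts gives
$$\int A\,e^{\theta_1x+\theta_2x^2}d\theta=P(x)\int\psi\,e^{\theta_1x+\theta_2x^2}d\theta.$$
The last integral is bounded below on $[0,1]$. Rescaling thus produces a feasible $\alpha_0$ of norm at most $N^{m/2}e^{CN}$. Optimality gives $\|\alpha\|^2\le\|\alpha_0\|^2+2\gamma|\Theta|$.

*Step 2: removing the zeros.* Let $g(z)=f(z)/\prod_j(z-z_j)$. On the circle $|z|=\sqrt N$, we have $|f|\le\|\alpha\|e^{CN}$, and the product has modulus at least $(\sqrt N-1)^m$. Step 1 and the maximum principle give $|g|\le e^{C_1N}$ inside the circle. At any sample, $|g|\ge b$.

For fixed $M\ge2$ and large $N$, Proposition 2 shows that $C_1N-\log|g|$ is nonnegative and harmonic on $|z|<M$. By Harnack's inequality, its oscillation on $[0,1]$ is at most $CN/M$, with $C$ independent of $M$. Hence
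$$\max_{[0,1]}\log|g|-\min_{[0,1]}\log|g|=o(N).\tag{5}$$

*Step 3: the size of $f$.* Let $d(x)=\min_j|x-z_j|$. The measures $N^{-1}\sum_j\delta_{z_j}$ also converge to $\sigma$. Their integrals of the truncated kernel $\log\max\{|x-z|,r\}$ therefore converge uniformly in $x$. Bound the truncation error by (4) and let $r\to0$. This gives, uniformly on $[0,1]$,
$$NU(x)+2\log d(x)-o(N)\le\sum_j\log|x-z_j|\le NU(x)+o(N).\tag{6}$$

Off the support of $\sigma$, the potential has a negative second derivative. Its minimizers therefore lie in the support, and so they are limits of samples. Apply $|f|\ge b$ at such samples, together with (5) and (6), to obtain
$$\log|f(x)|\ge N\big(U(x)-\min U\big)+2\log d(x)-o(N).$$
Let $I_0=(c_--\beta/2,\,c_++\beta/2)$. For some $\tau>0$ and all large $N$, it follows that
$$|f(x)|\ge b\,d(x)^2e^{4\tau N},\qquad x\in[0,1]\setminus I_0.\tag{7}$$

*Step 4: the dual variables concentrate in $I_0$.* A critical sample $x_n\notin I_0$ has $|f(x_n)|=b$. By (7), it is within $e^{-2\tau N}$ of a zero $z$. All other samples are at least $N^{-3}/2$ from $z$. Since $|H(z)|\le1/4$,
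$$\omega_n\le e^{-2\tau N}(1/4+2N^3).$$
The total weight outside $I_0$ is thus at most $e^{-\tau N}$ for large $N$.

*Step 5: the position of each zero.* Let $z$ be a zero to the right of $I_0$. The samples on its left contribute at most $-3/4$ to $H(z)$. Those on its right must then contribute at least $1/2$, although their total weight is at most $e^{-\tau N}$. Hence a critical sample lies in $(z,z+2e^{-\tau N}]$. By the separation of the features, it is the right endpoint of the mixed gap containing $z$.

Conversely, a critical sample $x_n\ge c_++\beta$ is exponentially close to a zero, and hence to the right endpoint of that zero's gap. By separation, it equals that endpoint. Gaps that are not mixed contain no zeros. This proves both assertions to the right of the core, and the left side is symmetric. ∎

## Appendix C: Proof of Theorem 3

*Part 1.* The agents have cores $\{L/2\}$ and $\{1-L/2\}$, and the overlap $[1-L,L]$ lies between them. Outside the overlap, the server's mixed gaps have limiting density $R_0/(2L)$. On the overlap they have a constant density at least as large, because inserting samples cannot reduce the number of label changes.

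The server's limiting measure is therefore a sum of uniform measures on intervals centered at $1/2$, so its core is $\{1/2\}$. The same holds for the centralized learner, which gives $R(f_C)\to R_0$.

With one aligned and one opposed agent of equal intensity, exchanging $e_1$ and $e_2$ replaces the ratio in (3) by one minus itself. Its expectation is then $1/2$. Lemma 2 and (2) now give the following values.

| Region | Test probability | Agents present | Limiting conditional risk |
|---|---|---|---|
| Outside $[L/2,\,1-L/2]$ | $1/2$ | one, aligned | $R_0$ |
| Between the agents' cores, outside the overlap | $(2-3L)/(2L)$ | one, opposed | $1-R_0$ |
| Overlap | $(2L-1)/L$ | one of each | $1/2$ |

Summing over the regions gives the formula.

*Part 2.* For small $t>0$ and $a_1,a_2\le t/2$, take
$$\pi_1=(1-2t)\mathbb 1_{[0,1]}+\frac t{a_1}\mathbb 1_{[0,a_1]},\qquad\pi_2=\frac t{a_2}\mathbb 1_{[1-a_2,1]}.$$
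Agent 1's potential is at most $R_0t\log a_1$ at $0$. On $[t,1]$ it is bounded below independently of $a_1$. Fix $a_1$ so small that $[0,t]$ is a core for agent 1.

Both the server and the centralized learner hold a sample from every run of agent 2, by Proposition 2. Their limiting measures therefore have densities between $R_0\pi_2$ and $\pi_1+\pi_2$. The potentials are at most $R_0t\log a_2$ at $1$, and on $[0,1-t]$ they are bounded below independently of $a_2$. Fix $a_2$ so small that both learners have core $[1-t,1]$.

The interval $(t,1-t)$ has test probability at least $1-4t$. On it, the centralized conditional risk tends to $R_0$. The federated conditional risk tends to $1-R_0$, because the only agent present is opposed. Any $t<\min\{\delta,1\}/4$ suffices. ∎

## Appendix D: Proof of Theorem 4

*Lower bound.* Fix a small absolute constant $\xi\le1/10$ with the following property. Every measure on $[0,1]$ with density at most $1$ and mass at least $1-3\xi$ has all the minimizers of its potential in $[0.4,0.6]$. This is possible because that potential differs uniformly by $O(\xi\log(1/\xi))$ from the potential of Lebesgue measure. Set
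$$\eta_0=\xi,\qquad\kappa=\xi^2/2,\qquad\ell=\frac{\kappa}{N(q+1/K)}.$$

By faithfulness, $f_{\tilde T_i}$ has a zero in every mixed gap of $T_i$. Proposition 2 then shows that, with high probability, $\tilde T_i$ has as many mixed gaps as $T_i$. It therefore meets every run of $T_i$.

Call a flipped sample *isolated* if both its neighbors in its agent's data are clean. There are $(\eta(1-\eta)^2+o(1))N$ isolated samples. Apart from $O(1)$ exceptions near the jumps of $h$, each forms a run by itself and is sent.

Let $X$ count the isolated samples in $[0,1/4]\cup[3/4,1]$ for which the adjacent interval of length $\ell$, on the side away from $1/2$, contains

- no sample of the same agent, and
- no transmitted sample of another agent.

The expected number of flipped samples failing the first condition is at most $\eta N\cdot N\ell/K$. The other agents' transmissions are independent of the given agent's data, so the expected number failing the second is at most $qN\cdot\eta N\ell$. Hence, for large $N$,
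$$\mathbb EX\ge\eta N\big(\tfrac12(1-\eta)^2-\kappa\big)-o(N)\ge\eta N/4.\tag{8}$$
Also $X\le2\eta N$ with high probability, in which case $\ell X\le\kappa/2$ because $q\ge4\eta$.

We claim that, with high probability,
$$|\{hf_F<0\}|\ge\ell X-o(1).\tag{9}$$
Let $Y$ be the number of gaps of $\tilde T$ whose endpoints are both flipped.

Suppose first that $Y>\xi\eta N$. Discard the $O(1)$ such gaps that contain a jump of $h$. By Proposition 2, the server is wrong throughout the remaining ones. Each contains a distinct spacing of the Poisson process of all flipped samples. At most $\xi\eta N/2+o(N)$ of these spacings are shorter than $\xi/(2\eta N)$. The gaps therefore have total length at least $\xi^2/4-o(1)=\kappa/2-o(1)$, which gives (9).

Suppose instead that $Y\le\xi\eta N$. Counting the gaps adjacent to transmitted flipped samples shows that $\tilde T$ has at least
$$2\eta(1-\eta)^2N-2Y-o(N)\ge2\eta(1-3\xi)N-o(N)$$
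mixed gaps. All but $O(1)$ mixed gaps have a flipped endpoint, so every limiting measure has density at most $2\eta$. By the choice of $\xi$, the interval $[0.4,0.6]$ is a core along any sequence of these outcomes.

Apart from $O(1)$ exceptions, each sample counted by $X$ is then the inner endpoint of a distinct gap that has length at least $\ell$ and contains no jump of $h$. Theorem 1 gives (9).

The variables $X/N$ are uniformly integrable. Thus (2), (8) and (9) yield
$$\liminf_{N\to\infty}\mathbb ER(f_F)-\eta\ge\frac{(1-2\eta)\kappa\eta}{4(q+1/K)},$$
and we may take $c_0=\kappa/5$.

*Upper bound.* Select every sample independently with probability $q/2$, and send the selected samples together with the critical ones. This rule is faithful by Proposition 1. Its limiting transmitted fraction is at most $R_0+q/2<q$. As in Theorem 2, the server has core $\{1/2\}$. Up to a set of vanishing measure, it is wrong only on gaps whose inner endpoint is flipped.

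Such a gap ends no later than the same agent's next clean sample in the outward direction, since that sample is critical. The mean distance to it is at most $2K/N$. The gap also ends no later than the next selected sample, at mean distance at most $2/(qN)$. Summing over the flipped samples, whose expected number is $\eta N$, bounds the limiting excess risk by
$$\eta\min\{2K,\,2/q\}\le\frac{4\eta}{q+1/K}.\qquad∎$$
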